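# A Short Proof of the Structure Theorem for Teaching Sets of Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teaching sets of half-spaces over a finite subset of $\mathbb{R}^n$ are studied. Shevchenko and Zolotykh expressed the minimum teaching set through the extreme rays of the cone of separating functionals. We derive their theorem from two short lemmas, with no duality, no theory of facets and no restriction on the dimension of the domain. We also give short self-contained proofs of the known matching bounds on the teaching dimension over the integer grid.

## 1 Introduction

Let $c$ be a half-space over a finite set $M\subset\mathbb{R}^n$. We ask which points of $M$ must be labelled in order to tell $c$ from all other half-spaces.

The answer is the main theorem of V. N. Shevchenko and N. Yu. Zolotykh [10, Theorem 9], and our purpose is to prove it more simply (Theorem 3 below). The argument in [10] first studies the cone $K(c)$ of separating functionals. It shows by duality that $K(c)$ has full dimension, identifies the minimum teaching set with the unique irredundant system describing $K(c)$, and takes $n+1$ independent extreme rays on each facet. The reverse inclusion comes from the separation theorem and a computation with convex combinations.

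None of these steps is needed. Tilting a hyperplane shows that each point named in the theorem lies in every teaching set. Moving along a single ray in $K(c)$ shows that these points already form a teaching set. The formula and the uniqueness of the minimum teaching set then follow together.

In [10] the theorem is combined with an estimate of S. I. Veselov [11] to show that, for fixed $n$, learning a half-space over $\{0,\dots,k-1\}^n$ takes $\Omega(\log^{n-2}k)$ membership queries. In Sect. 5 we prove this bound, including the estimate it rests on. We also give a short proof of the theorem of A. Yu. Chirkov and N. Yu. Zolotykh [3] that the teaching dimension is $O(\log^{n-2}k)$. The proof of Theorem 3 does not depend on that section.

Earlier arguments and the ideas taken from them are discussed in Sect. 6.

## 2 Preliminaries

Throughout, $M\subset\mathbb{R}^n$ is finite and non-empty, $ax$ is the scalar product, and logarithms are binary. A *half-space* over $M$ is a set $c=\{x\in M\mid ax\le a_0\}$, where $a\in\mathbb{R}^n$ and $a_0\in\mathbb{R}$. The half-spaces form the class $\mathrm{HS}(M)$. By raising $a_0$ slightly we can always arrange that $ax\ne a_0$ on $M$. Hence both *sides* of $c$, namely $c_0=c$ and $c_1=M\setminus c$, are half-spaces.

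A set $T\subseteq M$ is a *teaching set* for $c$ if every other half-space differs from $c$ somewhere on $T$. A point $z$ is *essential* for $c$ if some half-space differs from $c$ at $z$ and nowhere else. Clearly an essential point lies in every teaching set, and $c_0$ and $c_1$ have the same essential points.

The *teaching dimension* $\mathrm{TD}(\mathrm{HS}(M))$ is the largest size of a minimum teaching set. By $\mathrm{MEMB}(\mathrm{HS}(M))$ we denote the number of queries "Is $x\in c$?" needed in the worst case to identify $c$. The points queried must form a teaching set, so $\mathrm{MEMB}\ge\mathrm{TD}$. We put $E_k=\{0,\dots,k-1\}$ and $\mathrm{HS}_k^n=\mathrm{HS}(E_k^n)$.

Call $a\in\mathbb{R}^n$ *separating* for $c$ if $ax<ay$ for all $x\in c_0$, $y\in c_1$. For $c\neq\emptyset$ this means that the inequality $ax\le\max_{y\in c}ay$ defines $c$. For separating $a$ let

$$M_0(c,a)=\Big\{x\in M\ \Big|\ ax=\max_{y\in c_0}ay\Big\},\qquad M_1(c,a)=\Big\{x\in M\ \Big|\ ax=\min_{y\in c_1}ay\Big\},$$

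with $M_\nu(c,a)=\emptyset$ if $c_\nu=\emptyset$. Then $M_\nu(c,a)\subseteq c_\nu$. Let $N_\nu(c,a)$ be the vertex set of the convex hull $\mathrm{Conv}\,M_\nu(c,a)$.

For $b=(b_0,\dots,b_{n+1})$ write $\bar b=(b_1,\dots,b_n)$. The *slack* of $b$ at $x\in M$ is

$$s_x(b)=\begin{cases}b_0-\bar bx&\text{if }x\in c_0,\\ \bar bx-b_0-b_{n+1}&\text{if }x\in c_1.\end{cases}$$

It is linear in $b$ and, on each side, affine in $x$. The *cone of separating functionals* is

$$K(c)=\{b\in\mathbb{R}^{n+2}\mid b_{n+1}\ge0,\ s_x(b)\ge0\text{ for all }x\in M\}.$$

A system of vectors *generates* $K(c)$ if $K(c)$ is the set of their non-negative combinations. If $b\in K(c)$ and $b_{n+1}>0$, then $\bar b$ is separating.

We use two basic facts about a finite non-empty set $X\subset\mathbb{R}^n$.

- **(V1)** A point $z\in X$ is a vertex of $\mathrm{Conv}\,X$ if and only if some affine function is positive at $z$ and negative on $X\setminus\{z\}$.
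- **(V2)** Every affine function attains its minimum over $X$ at a vertex of $\mathrm{Conv}\,X$.

## 3 Auxiliary Results

**Lemma 1.** *If $a$ is separating for $c\in\mathrm{HS}(M)$, then every point $z\in N_0(c,a)\cup N_1(c,a)$ is essential for $c$.*

*Proof.* Replacing $c,a$ by $M\setminus c,-a$ if necessary, we may assume that $z\in N_0(c,a)$. The function $f(x)=ax-az$ is zero on $M_0(c,a)$, negative on the rest of $c$, and positive on $M\setminus c$. By (V1), some affine function $h$ is positive at $z$ and negative on the rest of $M_0(c,a)$. For small $\varepsilon>0$ the inequality $f(x)+\varepsilon h(x)\le0$ therefore defines $c\setminus\{z\}$. □

**Lemma 2.** *Let $c,g\in\mathrm{HS}(M)$ be distinct, and let the system $B$ generate $K(c)$. Then there is $b\in B$ with $b_{n+1}>0$ such that $c$ and $g$ differ at some point of $N_0(c,\bar b)\cup N_1(c,\bar b)$.*

*Proof.* Define $c$ by $ax\le a_0$ and $g$ by $a'x\le a'_0$, with equality nowhere on $M$. For small $\delta>0$ all slacks of $u=(a_0,a,\delta)$ are positive. The slacks of $w=(a_0',a',0)$ are negative exactly at the points where $c$ and $g$ differ.

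Increase $t$ from $0$ until some slack of $v=u+tw$ first vanishes. Then $v\in K(c)$, $v_{n+1}=\delta$, and $c$ and $g$ differ at every point where the slack of $v$ is zero. Let $c_\nu$ be a side containing such a point. By (V2), $s_z(v)=0$ for some vertex $z$ of $\mathrm{Conv}\,c_\nu$. In particular, $c$ and $g$ differ at $z$.

Write $v$ as a combination of vectors of $B$ with positive coefficients. Their slacks at $z$ are non-negative and $s_z(v)=0$, so all these slacks are zero. Since $v_{n+1}>0$, one of the vectors, say $b$, has $b_{n+1}>0$. From $s_z(b)=0$ we get $z\in M_\nu(c,\bar b)\subseteq c_\nu$. As $z$ is a vertex of $\mathrm{Conv}\,c_\nu$, (V1) gives $z\in N_\nu(c,\bar b)$. □

## 4 Characterization of Teaching Sets of Half-Spaces

**Theorem 3.** *Let $c\in\mathrm{HS}(M)$. Let $b^{(1)},\dots,b^{(m)}$ generate $K(c)$, numbered so that $b^{(i)}_{n+1}>0$ exactly for $i\le\mu$. Then $c$ has a unique minimum teaching set $T(c)$. It consists of the essential points of $c$, and*

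$$T(c)=\bigcup_{i=1}^{\mu}\Big(N_0(c,\bar b^{(i)})\cup N_1(c,\bar b^{(i)})\Big)=\bigcup_a\Big(N_0(c,a)\cup N_1(c,a)\Big),\tag{1}$$

*where $a$ ranges over all separating vectors for $c$.*

*Proof.* Let $U$ and $V$ be the first and second unions in (1), and let $W$ be the set of essential points. The vectors $\bar b^{(1)},\dots,\bar b^{(\mu)}$ are separating, so by Lemma 1 every teaching set $T$ satisfies

$$U\subseteq V\subseteq W\subseteq T.$$

By Lemma 2, $U$ is itself a teaching set. Hence $U=V=W$, and this teaching set is contained in all the others. □

Theorem 9 of [10] is the case in which $M$ has affine dimension $n$ and the $b^{(i)}$ represent the extreme rays of $K(c)$. These vectors do generate the cone. Indeed, if $b,-b\in K(c)$, then $b_{n+1}=0$ and $\bar bx=b_0$ on $M$, whence $b=0$; and a polyhedral cone containing no line is generated by its extreme rays [8, Chap. 8].

As an illustration, let $c\in\mathrm{HS}_3^2$ be defined by $x_1+x_2\le1$. A vector $a$ is separating exactly when $a_1<2a_2$ and $a_2<2a_1$, and (1) gives

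$$T(c)=\{(1,0),\ (0,1),\ (2,0),\ (0,2)\}.$$

The origin is a vertex of $\mathrm{Conv}\,c$ but lies in no $M_0(c,a)$. The point $(1,1)$ lies in $M_1(c,a)$ when $a_1=a_2$, but is not a vertex of its convex hull.

## 5 Bounds for the Teaching Dimension of Half-Spaces

For the lower bound we apply Veselov's averaging method [11] (see [12, Sect. 3]) with a prime modulus.

**Lemma 4.** *Let $d=n-1\ge1$, let $r\ge0$ be an integer, and put $L=(2d)^d2^r$. If $k\ge4L$, then*

$$\mathrm{TD}(\mathrm{HS}_k^n)\ge\frac1{8(2d)^d}\binom{r+d-1}{d-1}.$$

*Proof.* Let $X$ be the set of vectors $x\in\mathbb{Z}^d$ with positive entries and $\sum_j\lfloor\log x_j\rfloor=r$. Then $|X|=2^r\binom{r+d-1}{d-1}$. For $x\in X$ the box $Q(x)=\{y\in\mathbb{Z}^d\mid0\le y_j\le dx_j\text{ for all }j\}$ satisfies

$$|Q(x)|=\prod_{j=1}^d(dx_j+1)\le\prod_{j=1}^d d\,2^{\lfloor\log x_j\rfloor+1}=L.$$

In particular, $dx_j<L$ for all $j$, and so $\sum_jx_j<L$.

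By Bertrand's postulate there is a prime $p$ with $2L<p<4L$. Choose $a_1,\dots,a_d\in\{0,\dots,p-1\}$ and $a_0\in\{p^2-p,\dots,p^2-1\}$ uniformly and independently. Call $x\in X$ *isolated* if it is the one and only solution $y\in Q(x)$ of

$$a_1y_1+\dots+a_dy_d\equiv a_0\pmod p.\tag{2}$$

The point $x$ satisfies (2) with probability $1/p$. For $y\in Q(x)\setminus\{x\}$ the vectors $(1,x)$ and $(1,y)$ are linearly independent modulo $p$, so $x$ and $y$ both satisfy (2) with probability $1/p^2$. Thus $x$ is isolated with probability at least

$$\frac1p-\frac L{p^2}\ge\frac1{2p}\ge\frac1{8L}.$$

Fix coefficients for which at least $|X|/(8L)$ points are isolated. Put $a=(a_1,\dots,a_d,p)$ and $c=\{y\in E_k^n\mid ay\le a_0\}$.

Let $x$ be isolated. Since $0\le\sum_{j\le d}a_jx_j\le(p-1)L\le a_0<p^2$, there is $x_n\in\{0,\dots,p-1\}$ such that $\hat x=(x,x_n)$ satisfies $a\hat x=a_0$. This point lies in $E_k^n$, so $M_0(c,a)=\{y\in E_k^n\mid ay=a_0\}$.

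For any other point $y$ of this set, $(y_1,\dots,y_d)$ is a solution of (2) different from $x$. Hence $y_j>dx_j$ for some $j\le d$. The linear function $\sum_{j\le d}y_j/x_j$ therefore equals $d$ at $\hat x$ and exceeds $d$ on the rest of $M_0(c,a)$. So $\hat x\in N_0(c,a)\subseteq T(c)$, and $|T(c)|\ge|X|/(8L)$. □

The upper bound rests on the following property (cf. [13] and [3, Corollary 1]).

**Lemma 5.** *If $x\ne y$ are essential points on the same side of $c\in\mathrm{HS}(M)$, then $2x-y\notin M$.*

*Proof.* We may assume that $x,y\in c$. Suppose that $z=2x-y\in M$, so that $x$ is the midpoint of $y$ and $z$. If $z\in c$, the half-space $c\setminus\{x\}$ contains $y$ and $z$ but not $x$. If $z\notin c$, the half-space $c\setminus\{y\}$ contains $x$ but neither $y$ nor $z$. Both cases are impossible. □

**Lemma 6.** *For $n,k\ge2$ we have $\mathrm{TD}(\mathrm{HS}_k^n)\le2^{n+1}(n+1)^3(1+\log k)^{n-2}$.*

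*Proof.* Let $ax\le a_0$ define $c$, and put

$$S=\{x\in T(c)\cap c\mid 2x_j\le k-1\text{ for all }j\}.$$

In view of complementation and the reflections $x_j\mapsto k-1-x_j$, it suffices to show that $|S|\le(n+1)^3(1+\log k)^{n-2}$.

Let $e(0)=0$ and $e(t)=\lfloor\log t\rfloor+1$ for $t\ge1$. Put $e(x)=(e(x_1),\dots,e(x_n))$. On $S$ each entry of $e(x)$ takes at most $1+\log k$ values. If $x,y\in S$ and $e(y)\le e(x)$ entrywise, then $y_j\le2x_j\le k-1$ for all $j$. Then $2x-y\in E_k^n$, and $x=y$ by Lemma 5. So distinct points of $S$ have incomparable vectors $e(x)$.

Put $x_0=1$. For distinct $i,j\in\{0,\dots,n\}$ and an integer $q$, the equation

$$e(x_i)-e(x_j)=q\tag{3}$$

has at most $(1+\log k)^{n-2}$ solutions in $S$. Indeed, choose $n-2$ indices in $\{1,\dots,n\}\setminus\{i,j\}$. If the vectors $e(x)$ of two solutions agree at these indices, then they are comparable, so the solutions coincide. It remains to cover $S$ by at most $(n+1)^3$ equations (3).

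A point with $x_i=0$ satisfies $e(x_i)-e(x_0)=-1$. This accounts for $n$ equations.

Now let $x\in S$ have no zero coordinate. For each $l\ge1$ the two points obtained by changing $x_l$ by $\pm1$ lie in $E_k^n$. They are not both in $c$, because $c\setminus\{x\}$ is a half-space. Hence

$$0\le a_0-ax<|a_l|\qquad(l=1,\dots,n).$$

Let $t_i\ge t_j$ be the two largest of the numbers $t_l=|a_l|x_l$, $l=0,\dots,n$. Taking $l\ge1$ with $l\ne i$, we get $0\le a_0-ax<t_l\le t_j$. By the triangle inequality,

$$0<t_j\le t_i\le|a_0-ax|+\sum_{l\ne i}t_l\le(n+1)t_j.$$

So $\log(x_i/x_j)-\log|a_j/a_i|$ lies between $0$ and $\log(n+1)\le n$. The integer $e(x_i)-e(x_j)$ differs from $\log(x_i/x_j)$ by less than $1$, so for given $i,j$ it takes at most $n+2$ values. In total we need at most $n+n(n+1)(n+2)<(n+1)^3$ equations. □

**Theorem 7.** ([10, 3]) *For each $n\ge2$ there are positive constants $C_n$, $C_n'$ such that for all $k\ge2$*

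$$C_n\log^{n-2}k\le\mathrm{TD}(\mathrm{HS}_k^n)\le C_n'\log^{n-2}k.$$

*In particular, $\mathrm{MEMB}(\mathrm{HS}_k^n)\ge C_n\log^{n-2}k$.*

*Proof.* The upper bound follows from Lemma 6. Let $d=n-1$. If $k\ge16(2d)^{2d}$, take the largest $r$ allowed in Lemma 4. Then $r+1\ge\frac12\log k$, and $\binom{r+d-1}{d-1}\ge(r+1)^{n-2}/(n-2)!$. For the finitely many remaining $k$ we use $\mathrm{TD}(\mathrm{HS}_k^n)\ge1$ and decrease $C_n$. □

## 6 Related Results and Open Problems

For the Boolean cube, the fact that the essential points form the minimum teaching set appears in M. Anthony, G. Brightwell and J. Shawe-Taylor [2]. Anthony [1] has recently given a self-contained geometric proof, developing an observation of Yu. A. Zuev. Like [10], it passes through irredundant systems and facets, and it then finds a point of each facet lying on no other hyperplane of the arrangement. That argument gives the assertion of Theorem 3 about essential points, but not formula (1). Zolotykh and Chirkov [13] (see [3, Theorem 4]) describe $T(c)$ in another way, by the vertices of two polyhedra in the instance space.

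Perturbing a separating hyperplane, as in Lemma 1, is a classical device (cf. T. M. Cover [4]). So is following a segment until a constraint becomes tight (cf. [1, Lemmas 2.2 and 3.2]). The saving in Lemma 2 is that the ray need not meet the relative interior of a facet. Any number of slacks may vanish at once, and the tie is broken by choosing a vertex in the instance space. This leads directly to the first union in (1).

The random coefficients in Lemma 4 follow Veselov [11]. In Lemma 6, the use of the points $2x-y$ and of dyadic boxes goes back to Shevchenko [9] and to Hayes and Larman [5]. Counting only the boxes near a hyperplane is an idea of Morgan [7]. The upper bound of order $\log^{n-1}k$ quoted in [10] is due to T. Hegedüs [6]. The order $\log^{n-2}k$ was obtained in [13] for a subclass of $\mathrm{HS}_k^n$, and in [3] for the whole class by triangulating polytopes and covering simplices with parallelepipeds. In Lemma 6 the comparison of the two largest terms replaces those constructions.

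Two questions are not addressed by our arguments. The first, raised in [10], is to bound the number $\mu$ for the system of extreme rays. The second is the exact order of $\mathrm{MEMB}(\mathrm{HS}_k^n)$ for fixed $n\ge3$. By Theorem 7, the teaching dimension cannot give a lower bound of higher order than $\log^{n-2}k$.
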